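# Likelihood Ratio Quantizers with Any Number of Levels for Power-Constrained Distributed Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized-but-uncoded distributed detection (QDD), each sensor sends one of at most $D$ real amplitudes under an average power constraint. Cao and Viswanathan stated that likelihood ratio quantizers (LRQs) are optimal for $D=2$ and conditionally independent observations. We keep the independence assumption and treat every $D$. For any reporting channel and fusion rule, LRQs suffice under the Bayes criterion, with no change in the distribution of any sensor's amplitude. Under the Neyman–Pearson criterion, $D+1$ likelihood ratio intervals suffice and can be necessary, which corrects the earlier statement. Our main result concerns the Bayes error over independent Gaussian channels, when the likelihood ratios have no atoms and some two-level system beats guessing. For any number of sensors, every sensor in every optimal system is then an LRQ with exactly $D$ levels. Hence the minimum error decreases strictly in $D$. If some likelihood ratio has a density, the gap to the best analog system is of exact order $D^{-2}$. Finally, with i.i.d. Gaussian sensing and reporting noise, one finite $D$ outperforms the transmission of raw observations for all network sizes at once.

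**Index Terms.** Distributed detection, likelihood ratio quantizer, power constraint, number of levels, total positivity.

## I. Introduction

Consider $N$ sensors and a fusion center (FC) that must decide between hypotheses $H_0$ and $H_1$ with priors $\pi_0,\pi_1>0$. The observations $X_1,\dots,X_N$ are independent under each hypothesis, but need not be identically distributed. Sensor $k$ transmits a real number $Y_k=\gamma_k(X_k)$, where $\gamma_k$ may use private randomization. The FC receives $Z$ through a channel $p(Z|Y_1,\dots,Y_N)$ and decides $\hat H$. Write $P_F=P(\hat H=H_1|H_0)$ and $P_D=P(\hat H=H_1|H_1)$. The Bayes criterion minimizes $P_e=\pi_0P_F+\pi_1(1-P_D)$. The Neyman–Pearson (NP) criterion maximizes $P_D$ subject to $P_F\le\alpha$.

Since the work of Tenney and Sandell [2], the basic structural question has been whether a sensor may simply quantize its likelihood ratio. Without a power constraint, the answer is positive for error-free channels [3], for independent noisy channels [4], [5], and for one-bit messages over dependent channels [6].

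Cao and Viswanathan [1] introduced QDD, in which the amplitudes are design variables tied to the quantizer by a power constraint. Their Theorem 1 states that LRQs are optimal for $D=2$, for every channel and under both criteria. Although it is phrased as a necessary condition, its proof argues that some LRQ does at least as well as a given rule. They leave $D>2$ untreated and ask which $D$ is best. They also suggest that a larger $D$ can hurt, because QDD should approach unquantized distributed detection (UDD), which is sometimes worse than two-level QDD.

Other work addresses parts of this question. Quantized reports can beat raw reports in a power-limited asymptotic regime [7], and particular sensor mappings have been optimized for multiaccess channels [8], [9]. Single quantizers with constrained output distributions are studied in [10], [11], and the Bayes part of our Theorem 1 is a rearrangement argument in the same spirit. For error-free reports, a loss of order $D^{-2}$ is classical [12]. Dubey and Huo [13] recently proved, under regularity conditions, a strict loss and this exact order for NP testing with at least two sites. Over an error-free channel, however, refining a quantizer costs nothing. Over a noisy channel, a new level must be moved away from an old one, which uses power and changes how levels are confused at the FC.

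This paper makes the following contributions.

1. For every $D$, channel and fusion rule, LRQs suffice under the Bayes criterion, and $D+1$ intervals suffice under the NP criterion (Theorem 1). The extra interval can be necessary for every $D\ge2$ (Proposition 1). In particular, the NP part of [1, Theorem 1] does not hold for all channels.

2. For independent additive white Gaussian noise (AWGN) channels, atomless likelihood ratios and a nontrivial problem, every Bayes-optimal sensor rule is an LRQ and uses all $D$ levels (Theorem 2). Thus no finite $D$ is best, whatever the number of sensors.

3. In the same setting, the optimal analog rules are bounded. The loss from using $D$ levels is $O(D^{-2})$, and this order is exact if some likelihood ratio has a density (Theorem 3).

4. In the i.i.d. Gaussian model of [1], QDD beats UDD for every $N$ once $D$ exceeds a number that does not depend on $N$ (Theorem 4).

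Section II describes the systems. Section III proves the structural results. Section IV compares QDD with analog transmission and with UDD, and Section V concludes.

*Notation:* $\Lambda_X$ and $\Lambda_Z$ are likelihood ratios at a sensor and at the FC. $Z_{-k}$ collects the received values other than $Z_k$. $E_j$ is expectation under $H_j$, $E$ also averages over the hypothesis, and $E[V;S]=E[V1_S]$. The standard normal density and distribution function are $\phi$ and $\Phi$. We drop the index $k$ when one sensor is under discussion.

## II. Systems and Constraints: UDD, QDD and LRQ

### A. Transmission Constraints

A system is *feasible* if $E[Y_k^2]\le\mathcal E_k$ for all $k$, where $0<\mathcal E_k<\infty$. In UDD, $Y_k=X_k$. In QDD, each $Y_k$ takes at most $D$ values, and the values taken with positive probability are its *levels*. We allow $D=\infty$ to mean that $Y_k$ may have any distribution. Let $P^*(D)$ be the infimum of $P_e$ over feasible sensor rules with at most $D$ levels and over all fusion rules.

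### B. Likelihood Ratio Quantizers

The posterior $p_k=P(H_1|X_k)$ is an increasing function of $\Lambda_X(X_k)$. Let $F$ be its distribution function. The *rank* of the observation is $T_k=F(p_k)$ when $p_k$ has no atoms. At an atom, the sensor draws $T_k$ uniformly from the jump of $F$. In both cases $T_k$ is uniform on $(0,1)$, and $p_k=F^{-1}(T_k)$ almost surely.

A rule *has $r$ intervals* if $Y_k$ is a step function of $T_k$ with $r$ steps. It is an *LRQ* if each level occupies a single interval. The amplitudes need not increase from one interval to the next.

### C. The Problem Seen by One Sensor

Fix the fusion rule and all sensors except sensor $k$. Let $g_j(y)$ be the probability under $H_j$ that the FC decides $H_1$ when sensor $k$ sends $y$. By conditional independence, $g_j$ does not depend on $\gamma_k$, and

$$\pi_0P_F=E[(1-p)g_0(Y)],\qquad \pi_1P_D=E[p\,g_1(Y)].\tag{1}$$

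With $G=g_0+g_1$, this gives

$$P_e=\pi_1+E[\ell(p,Y)],\qquad \ell(p,y)=g_0(y)-pG(y).\tag{2}$$

A rule therefore matters only through the joint law of $(p,Y)$. Conversely, any joint law with the correct first marginal is realized by drawing $Y$ given $p$. Wu and Verdú [14] used this coupling viewpoint for Witsenhausen's problem, where they also ruled out piecewise constant optimal controllers.

For a rule with levels $m_1,\dots,m_n$, we write

$$w_d=P(Y=m_d),\qquad x_d=E[p;Y=m_d].$$

The following is a form of the classical rearrangement inequality.

***Lemma 1:*** Fix the levels, their probabilities $w_d$, and numbers $c_1\le\dots\le c_n$. Then $\sum_dc_dx_d$ is maximized by the LRQ that assigns $m_1,\dots,m_n$ to consecutive intervals of lengths $w_1,\dots,w_n$. If $p$ has no atoms and the $c_d$ are distinct, the maximizer is almost surely unique.

*Proof:* Let $S_d=\{Y\in\{m_d,\dots,m_n\}\}$. Summation by parts gives

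$$\sum_dc_dx_d=c_1\pi_1+\sum_{d\ge2}(c_d-c_{d-1})E[p;S_d].$$

For the LRQ, the corresponding event is $S_d^*=\{T>1-P(S_d)\}$. With $t_d=F^{-1}(1-P(S_d))$,

$$E[p;S_d^*]-E[p;S_d]=E[(p-t_d)(1_{S_d^*}-1_{S_d})].$$

The integrand is nonnegative. If $p$ has no atoms, the expectation vanishes only when $S_d=S_d^*$ almost surely. $\square$

## III. Results for QDD with $D$ Levels

### A. Arbitrary Reporting Channels

***Theorem 1:*** Fix any channel, any fusion rule, and sensor rules with at most $D<\infty$ levels. Without changing the fusion rule or the distribution of any $Y_k$, the sensor rules can be replaced by either of the following:

1. LRQs whose $P_e$ is no larger;
2. rules with at most $D+1$ intervals each, with the same $P_F$ and no smaller $P_D$.

Since the distributions are preserved, so is every average power, peak power or total power constraint.

*Proof:* It is enough to replace one sensor at a time. For part 1), the term $E[g_0(Y)]$ in (2) is fixed, so Lemma 1 applies after sorting the levels by $c_d=G(m_d)$.

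For part 2), let $\mathcal K$ be the set of pairs $(P_F,P_D)$ obtained from rules with the given levels and probabilities. It is convex, because rules can be mixed. By (1) and Lemma 1, every linear functional on $\mathcal K$ is maximized by one of the finitely many LRQs. Hence $\mathcal K$ is a polygon, possibly degenerate, whose vertices come from LRQs.

Let $\alpha$ be the original $P_F$, and take the highest point of $\mathcal K$ with $P_F=\alpha$. If it is a vertex, we are done. Otherwise it lies strictly inside a nonvertical edge on which some functional $P_D-\lambda P_F$ is maximal. By (1),

$$P_D-\lambda P_F=\text{const}+\sum_dc_d(\lambda)x_d,\qquad c_d(\lambda)=\frac{g_1(m_d)}{\pi_1}+\frac{\lambda g_0(m_d)}{\pi_0}.$$

For small $\epsilon>0$, the two endpoints of the edge are the unique maximizers for the slopes $\lambda\pm\epsilon$. They are attained by LRQs sorted by $c_d(\lambda\pm\epsilon)$. For small $\epsilon$, both orders also sort $c_d(\lambda)$. One order can therefore be turned into the other by exchanging adjacent levels with equal $c_d(\lambda)$.

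Perform each exchange continuously, by sliding the interval of one level through the union of the two intervals. Every intermediate rule has the same $w_d$ and at most $D+1$ intervals. The sum of the two affected $x_d$ is constant, so $P_D-\lambda P_F$ is constant. Meanwhile $P_F$ moves continuously from one side of $\alpha$ to the other. Some intermediate rule thus attains the required point. $\square$

### B. The Extra Interval Can Be Necessary

***Proposition 1:*** For every $D\ge2$, there is a two-sensor NP problem with average power constraints that has the following property. The optimum over all amplitudes, sensor rules and fusion rules is attained. In every optimal system, sensor 1 uses exactly $D$ levels and is not an LRQ.

*Proof:* Let $\pi_1=1/4$. Let $X_1$ have densities $\frac83(1-x)$ under $H_0$ and $8x$ under $H_1$ on $(0,\frac12)$. Then $p=p_1=X_1$ is uniform on this interval. Sensor 2 observes the hypothesis, and $\mathcal E_2=1$.

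Put $m_d=d/D$, and choose $0<v_1=v_2<v_3<\dots<v_D<\frac12$. For $j=0,1$ define

$$q_j(m_d)=\frac{(j-v_d)^2+1-m_d^2}{16},\qquad q_j(y)=\frac18\ \text{ for all other }y.$$

Thus $0\le q_j\le\frac18$. The channel output is one bit. If $y_2\le0$, then $Z=1$ with probability $q_0(y_1)$. If $y_2>0$, then $Z=0$ with probability $q_1(y_1)$.

Call a system *truthful* if $Y_2>0$ exactly under $H_1$ and the FC decides $H_Z$. Its error is $E[(1-p)q_0(Y_1)+p\,q_1(Y_1)]$. We have

$$16[(1-p)q_0(y)+p\,q_1(y)]+y^2=\begin{cases}1+p(1-p)+(p-v_d)^2,&y=m_d,\\2+y^2,&\text{otherwise,}\end{cases}\tag{3}$$

and the first expression is less than 2.

The *reference system* is truthful. Its first sensor sends the $m_d$ whose $v_d$ is nearest to $p$, and chooses between $m_1$ and $m_2$ by a fair coin. Let $\mathcal E_1$ be its power, $\alpha$ its false alarm probability, and $P^\circ\le\frac18$ its error. The reference rule minimizes (3) pointwise. Hence every feasible truthful system has $P_e\ge P^\circ$. Equality requires power $\mathcal E_1$ and a nearest $v_d$ almost surely.

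For a fixed rule at sensor 1, $P_e$ is affine in each of the four numbers $P(Y_2>0|H_j)$ and $P(\hat H=H_1|Z=i)$. It is therefore a convex combination of its values at the 16 choices of these numbers in $\{0,1\}$. Each choice other than the truthful one has error above $P^\circ$:

- If the sign of $Y_2$ or the fusion rule is constant, then $P_e\ge\frac14\cdot\frac78>\frac18$.
- If exactly one of them is reversed, then $P_e\ge\frac78$.
- If both are reversed, then $q_0$ and $q_1$ trade places. This replaces $v_d$ by $1-v_d$ in (3), and $|p-(1-v_d)|>|p-v_d|$.

Now take a feasible system with $P_F\le\alpha$ and with $P_D$ at least that of the reference system. It has $P_e\le P^\circ$. So it is truthful, has the reference values of $P_F$, $P_D$ and power at sensor 1, and picks a nearest $v_d$. In particular, the reference system is optimal.

Only the division of the first cell between $m_1$ and $m_2$ remains free. Since $m_1^2\ne m_2^2$, the power determines $w_1$ and $w_2$. Since $q_0(m_1)\ne q_0(m_2)$, the value of $P_F$ then determines $x_1$ and $x_2$. Thus all $D$ levels are used, and $x_1/w_1=x_2/w_2$ as in the reference system. Two disjoint intervals cannot have the same conditional mean of $p$, so the rule is not an LRQ. $\square$

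For $D=2$, this example falls under case 3) of the proof in [1]. The constant rule chosen there improves detection but exceeds the power limit.

### C. Independent AWGN Channels

For the rest of the paper, we use the Bayes criterion and assume the following.

- **(A1)** $Z_k=Y_k+W_k$, where the $W_k$ are zero-mean Gaussian with positive variances, independent of each other and of everything else.
- **(A2)** No $p_k$ has atoms.
- **(A3)** $P^*(2)<\min\{\pi_0,\pi_1\}$.

By rescaling $Y_k$ and $\mathcal E_k$, we take the noise variances to be 1. Requiring equality in the power constraint, as in [1], does not change $P^*(D)$, because the FC can undo an amplification by scaling and adding noise.

Assumption (A3) holds if some $p_k$ lies on each side of $\frac12$ with positive probability. Indeed, if that sensor sends $\pm\sqrt{\mathcal E_k}$ according to the sign of $p_k-\frac12$, then $P(H_1|Z_k)$ also lies on each side of $\frac12$ with positive probability. Thus Gaussian observations with different means satisfy (A2) and (A3).

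For sensor $k$, define

$$f(z)=E[\phi(z-Y)],\qquad u(z)=\frac{E[p\,\phi(z-Y)]}{f(z)},\qquad \tau=\frac1{1+\Lambda_Z(Z_{-k})},$$

with $\tau=\frac12$ if $N=1$. Here $f$ is the density of $Z_k$, and $u(z)=P(H_1|Z_k=z)$. Both are real analytic. The likelihood ratio test (LRT) at the FC decides $H_1$ when $u(Z_k)>\tau$. For this fusion rule,

$$g_j(y)=\int\phi(z-y)\,\psi_j(u(z))\,dz,\qquad \psi_j(v)=P(\tau<v|H_j).\tag{4}$$

The $g_j$ are analytic. All received densities are positive, so the laws of $\tau$ under the two hypotheses have the same null sets.

We always equip an optimal system with its LRT. When a sensor rule is then modified, this fusion rule is held fixed unless stated otherwise, and so are $g_0$, $g_1$ and $G$.

***Lemma 2:*** Let $2\le D\le\infty$. Every sequence of feasible systems with at most $D$ levels has a subsequence along which the laws of $(p_k,Y_k)$ converge weakly to those of another such system. Along it, the conditional densities of each $Z_k$ converge pointwise and in $L^1$, and the LRT errors converge. In particular, $P^*(D)$ is attained.

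*Proof:* The power bound gives tightness. Weak limits preserve the law of $p_k$, the power bound, and the property of having at most $D$ support points. The conditional densities are $E[(1-p)\phi(z-Y)]/\pi_0$ and $E[p\,\phi(z-Y)]/\pi_1$. They converge pointwise, and hence in $L^1$ by Scheffé's lemma. The LRT error is continuous under $L^1$ convergence of these densities. $\square$

***Lemma 3:*** In a system attaining $P^*(D)$, $2\le D\le\infty$, the functions $G$ and $u$ of every sensor are nonconstant.

*Proof:* By (4), it suffices to treat $G$. Suppose $G$ is constant. Gaussian convolution is injective on bounded functions, so $\psi_0(u)+\psi_1(u)$ is constant almost everywhere. Both $\psi_j$ are nondecreasing, so each term is constant almost everywhere. Thus $g_0$ and $g_1$ are constant, and the system stays optimal if we set $Y_k=0$.

The LRT of this new system compares $\pi_1$ with $\tau$. By (A3), $\tau-\pi_1$ takes both strict signs, since otherwise a constant decision would be optimal. This is impossible for $N=1$. For $N\ge2$, $\tau$ is continuous on $\mathbb R^{N-1}$, so $P(\pi_1<\tau<\pi_1+\epsilon)>0$ for every $\epsilon>0$.

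Now let sensor $k$ send $\pm\sqrt{\mathcal E_k}$ according to whether $p$ is above or below its median. For some $\epsilon>0$, its new posterior $\tilde u(z)$ exceeds $\pi_1+\epsilon$ at all large $z$. So the event $\pi_1<\tau<\tilde u(Z_k)$ has positive probability. On this event, the fusion rule that ignores $Z_k$ makes the strictly worse decision. The new LRT therefore has error below $P^*(D)$, a contradiction. $\square$

The next lemma bounds the effect of perturbing the amplitudes, including the cost of restoring the power constraint.

***Lemma 4:*** Take a feasible system with any fusion rule. Let $\xi$ be a bounded random variable generated at sensor $k$, with $E[\xi|Y]=0$. Put $a=(1+E[\xi^2]/\mathcal E_k)^{-1/2}$. Then $a(Y+\xi)$ is feasible, and its error is at most

$$P_e-E[p\,G'(Y)\xi]+K_kE[\xi^2],\qquad K_k=\tfrac12\big(1+\mathcal E_k^{-1/2}\big).\tag{5}$$

*Proof:* Feasibility follows from $E[(Y+\xi)^2]\le\mathcal E_k+E[\xi^2]=\mathcal E_k/a^2$.

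Each $g_j$ is the convolution of $\phi$ with a $[0,1]$-valued function, and $\int|\phi'|$ and $\int|\phi''|$ are less than 1. Since $\ell=(1-p)g_0-pg_1$, we get $|\partial_y\ell|\le1$ and $|\partial_y^2\ell|\le1$.

By Taylor's formula and $E[g_0'(Y)\xi]=0$, adding $\xi$ increases the error by at most $-E[pG'(Y)\xi]+\frac12E[\xi^2]$. Multiplying by $a$ adds at most

$$(1-a)E|Y+\xi|\le(a^{-1}-1)\sqrt{\mathcal E_k}\le\frac{E[\xi^2]}{2\sqrt{\mathcal E_k}}.\qquad\square$$

By (5), splitting a level $m$ gives a first-order gain whenever $G'(m)\ne0$. The difficulty is that $G$ need not be monotone, so $G'$ might vanish at every level. The next lemma excludes this.

Its first step is a shape-preserving property of totally positive kernels [15], versions of which are known in curve design [16], [17]. We give a direct proof. A related use of zero counting, for capacity-achieving inputs, appears in [18].

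***Lemma 5:*** Suppose that a sensor uses $n<\infty$ levels, the FC uses the LRT, and $G$ is nonconstant. Then $n\ge2$, and $G'$ has at most $n-2$ distinct real zeros.

*Proof:* By (4), $u$ is nonconstant, so $n\ge2$.

By Rolle's theorem, a nonzero combination of $s+1$ distinct real exponentials $e^{\theta z}$ has at most $s$ real zeros, counted with multiplicity. Given $s$ points, some such combination therefore vanishes exactly at these points and changes sign at each. Integrating against it yields the following fact.

**(F)** Suppose a nonzero signed measure gives no mass to $s$ given points, and is alternately nonnegative and nonpositive on the $s+1$ complementary intervals. Then its integrals against $s+1$ distinct exponentials, if absolutely convergent, cannot all vanish.

*Step 1: $u'$ has at most $n-2$ sign changes.* Write

$$u(z)=\frac{\sum_da_de^{m_dz}}{b(z)},\qquad b(z)=\sum_db_de^{m_dz},\qquad b_d=w_de^{-m_d^2/2}>0.$$

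Suppose $u'$ has at least $n-1$ sign changes. Its zeros are isolated, so there are points $z_0<\dots<z_n$ for which the $n$ differences $u(z_i)-u(z_{i-1})$ strictly alternate in sign. Choose a nonzero vector $(\beta_0,\dots,\beta_n)$ with

$$\sum_{l=0}^n\beta_le^{m_dz_l}=0,\qquad d=1,\dots,n.\tag{6}$$

We have $\beta_n\ne0$, since otherwise a nonzero combination of $n$ exponentials would have $n$ zeros. Take $\beta_n>0$.

Put $C_i^d=\sum_{l\ge i}\beta_le^{m_dz_l}$, so that $C_0^d=0$ and $C_n^d>0$. For $d'\ne d$, summation by parts in equation $d'$ of (6) gives

$$0=(m_{d'}-m_d)\sum_{i=1}^nC_i^d\int_{z_{i-1}}^{z_i}e^{(m_{d'}-m_d)z}\,dz.$$

Thus the nonzero step function with values $C_1^d,\dots,C_n^d$ is orthogonal to $n-1$ distinct exponentials. By (F), it has at least $n-1$ sign changes. Hence $(-1)^{n-i}C_i^d>0$ for all $i\ge1$ and all $d$.

Let $L_i=\sum_{l\ge i}\beta_lb(z_l)=\sum_db_dC_i^d$. Then $L_0=0$, and $L_1,\dots,L_n$ strictly alternate in sign. By (6) and another summation by parts,

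$$0=\sum_{l=0}^n\beta_lb(z_l)u(z_l)=\sum_{i=1}^nL_i\,[u(z_i)-u(z_{i-1})].$$

All terms on the right are nonzero and have the same sign. This is a contradiction.

*Step 2: passing from $u$ to $G$.* By Step 1, $u$ has $s\le n-2$ turning points. The bounded function $r=\psi_0(u)+\psi_1(u)$ is alternately nondecreasing and nonincreasing on the $s+1$ complementary intervals. At a turning point, $u$ approaches its value from the same side on the left and on the right, so the two one-sided limits of $r$ agree. The distributional derivative $dr$ is thus a finite signed measure with no mass at the turning points. It is nonzero because $G$ is nonconstant. By (4),

$$G'(y)=\int\phi(z-y)\,dr(z)=\phi(y)\int e^{yz}e^{-z^2/2}\,dr(z).$$

By (F), $G'$ cannot vanish at $s+1$ distinct points. $\square$

We can now prove the main result.

***Theorem 2:*** Assume (A1)–(A3), and let $N\ge1$ and $2\le D<\infty$. An optimal system exists. In every optimal system, every sensor rule coincides almost surely with an LRQ that has exactly $D$ distinct levels. Consequently,

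$$P^*(2)>P^*(3)>P^*(4)>\cdots.$$

*Proof:* Existence is part of Lemma 2. Fix an optimal system and one of its sensors.

*Step 1: all levels are used.* Suppose the sensor uses $n<D$ levels. By Lemmas 3 and 5, some level $m$ has $G'(m)\ne0$. By (A2), the conditional median of $p$ divides the event $\{Y=m\}$ into an upper part $S^+$ and a lower part $S^-$ of equal probability, and

$$\delta=E[p;S^+]-E[p;S^-]>0.$$

Take $\xi=\epsilon\,\mathrm{sgn}(G'(m))(1_{S^+}-1_{S^-})$ in Lemma 4. The new rule is feasible and has at most $n+1\le D$ levels. Its error is at most $P^*(D)-\epsilon\delta|G'(m)|+K_k\epsilon^2$. For small $\epsilon>0$, this contradicts optimality.

In particular, a system that is optimal for $D$ levels is not optimal for $D+1$ levels. This proves the strict inequalities.

*Step 2: $G$ takes distinct values at the levels.* Suppose $G(m)=G(m')$ for two levels $m\ne m'$. Sort the levels by $G$ so that $m$ and $m'$ are adjacent. Consider the LRQ with this order and the original level probabilities, and the LRQ obtained by exchanging $m$ and $m'$. By (2) and Lemma 1, both attain $P^*(D)$ with the original fusion rule. That fusion rule must therefore be a Bayes rule for both.

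Let $u_1$ and $u_2$ be their posterior functions. The density $f$ is the same for both, so

$$u_1(z)-u_2(z)=\delta'\,\frac{\phi(z-m)-\phi(z-m')}{f(z)}.$$

Here $\delta'$ is the change in $E[p;Y=m]$ caused by the exchange, which is nonzero by (A2). Hence $u_1$ and $u_2$ agree only at $z_0=(m+m')/2$.

Because the original fusion rule is Bayes for both LRQs, the following holds for almost every value $t$ of $\tau$:

$$u_1,u_2\ge t\ \text{ on }\{u>t\},\qquad u_1,u_2\le t\ \text{ on }\{u<t\}.$$

These inequalities hold at first for almost every $z$, and then throughout the two open sets by continuity. At any point where $u-t$ changes sign, they force $u_1=u_2=t$. So $u-t$ can change sign only at $z_0$.

The zeros of $u-t$ are isolated by Lemma 3. Thus $1\{u(z)>t\}$ is almost everywhere constant on each side of $z_0$. Averaging over $\tau$ in (4) gives $G(y)=c+c'\Phi(y-z_0)$ for some constants $c,c'$. Lemma 3 gives $c'\ne0$. Then $G$ is injective, contrary to $G(m)=G(m')$.

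*Step 3: the rule is an LRQ.* By optimality and (2), the rule maximizes $\sum_dG(m_d)x_d$ among rules with its level probabilities. By Step 2 and the uniqueness in Lemma 1, it is almost surely an LRQ. $\square$

With one sensor and an error-free channel, two levels already attain the minimum error. Under (A2) and (A3), any amount of Gaussian channel noise destroys this property.

## IV. Comparison with Unquantized Systems

### A. The Best Analog System

***Theorem 3:*** Assume (A1)–(A3), and let $N\ge1$.

1. In every system attaining $P^*(\infty)$, each $Y_k$ is bounded. Its distribution has at most finitely many atoms, and their total probability is less than 1.
2. There is a constant $C$ such that $P^*(D)-P^*(\infty)\le CD^{-2}$ for all $D\ge2$.
3. If at least one $p_k$ has a density, there is a constant $c>0$ such that $P^*(D)-P^*(\infty)\ge cD^{-2}$ for all $D\ge2$.

The constants may depend on all parameters of the problem other than $D$.

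*Proof:* *Boundedness.* Fix an optimal system and one of its sensors. The infimum of $E[\ell(p,Y')]$ over rules with $E[Y'^2]\le e$ is a finite, nonincreasing function of $e\ge0$. It is convex, because rules can be mixed. Let $-\nu\le0$ be a subgradient at $\mathcal E_k$. Then $Y$ minimizes $E[\ell(p,Y')+\nu Y'^2]$ over all rules of finite power.

For each rational $y$, the sensor could switch to $y$ whenever this lowers the integrand. By minimality and continuity, almost surely

$$\ell(p,Y)+\nu Y^2\le\ell(p,y)+\nu y^2\quad\text{for all }y.\tag{7}$$

If $\nu>0$, taking $y=0$ gives $Y^2\le1/\nu$. It remains to exclude $\nu=0$.

Suppose $\nu=0$ and $N=1$. Then $g_0=g_1$ and $\ell(p,y)=(1-2p)g_0(y)$. By (7), $Y$ maximizes $g_0$ when $p>\frac12$ and minimizes it when $p<\frac12$. Send instead a fixed maximizer or minimizer of least absolute value. This is a feasible rule with at most two levels and error $P^*(\infty)$, contrary to Theorem 2.

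Suppose $\nu=0$ and $N\ge2$. By (7), $\partial_y\ell(p,Y)=0$ almost surely. We obtain a contradiction by showing that $E[Y\partial_y\ell(p,Y)]<0$. Since $1+\Lambda_Z(Z_{-k})=1/\tau$, a change of measure gives

$$\ell(p,y)=E_0\int_{\{u>\tau\}}\Big(1-\frac p\tau\Big)\phi(z-y)\,dz,$$

where $E_0$ acts on $\tau$ only. For a fixed value $t$ of $\tau$, define

$$\Delta_t(z)=\frac{f(z)(u(z)-t)}t,\qquad \Gamma_t(z)=E\Big[\Big(\frac pt-1\Big)Y\phi(z-Y)\Big].$$

The identity $y\phi(z-y)=z\phi(z-y)+\phi'(z-y)$ shows that $\Gamma_t=z\Delta_t+\Delta_t'$. Since $E|Y|<\infty$ and $E_0[1/\tau]=2$, Fubini's theorem gives

$$E[Y\partial_y\ell(p,Y)]=E_0\int_{\{\Delta_\tau>0\}}\Gamma_\tau'(z)\,dz.\tag{8}$$

Consider a component interval of $\{\Delta_t>0\}$. At an infinite endpoint, $\Gamma_t$ tends to zero by dominated convergence. At a finite endpoint, $\Gamma_t=\Delta_t'$, which is nonnegative at a left endpoint and nonpositive at a right endpoint. So the inner integral in (8) is nonpositive. It is negative if $u-t$ has a simple zero.

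By Lemma 3, the posterior function of each other sensor is analytic and nonconstant. Hence $\Lambda_Z(Z_{-k})$ is, under $H_0$, a product of independent positive atomless variables, and $\tau$ has no atoms. By Lemma 3 and (4), $\psi_0+\psi_1$ is nonconstant on the range of $u$, so $\tau$ lies in this range with positive probability. The analytic function $u$ has only countably many critical values. Thus $u-\tau$ has a simple zero with positive probability, and (8) is negative. This proves boundedness.

*Atoms.* For any feasible system, take $\xi=G'(Y)(p-E[p|Y])/(2K_k)$ in Lemma 4. The result is

$$P_e-P^*(\infty)\ge\frac1{4K_k}E\big[G'(Y)^2(p-E[p|Y])^2\big].\tag{9}$$

At an optimal system, the right side vanishes. By (A2), every atom of $Y$ is therefore a zero of $G'$. Since $G$ is analytic and nonconstant, $G'$ has finitely many zeros in the bounded range of $Y$. Step 1 of the proof of Theorem 2 also applies when $D=\infty$, and shows that $Y$ is not concentrated on a finite set. This proves part 1), and also

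$$P(G'(Y)\ne0)>0.\tag{10}$$

*Upper bound.* Take an optimal system with all $|Y_k|\le B$, and keep its fusion rule. Place $D$ equally spaced points in $[-B,B]$, including the endpoints. Round $Y_k$ at random to one of its two neighbors in this grid, without bias. The rounding error satisfies $E[\xi|p,Y]=0$ and $E[\xi^2]\le B^2/(D-1)^2$. The linear term in (5) vanishes. Applying Lemma 4 to the sensors in turn gives

$$P^*(D)-P^*(\infty)\le\frac{B^2\sum_kK_k}{(D-1)^2}.$$

*Lower bound.* Every gap is positive by Theorem 2. So if part 3) fails, then $D^2(P^*(D)-P^*(\infty))\to0$ along a sequence $D\to\infty$. By Lemma 2, we may assume that the corresponding optimal systems converge to a system attaining $P^*(\infty)$. Fix a sensor whose $p$ has a density $\rho$. Quantities of the $D$-level system will carry the subscript $D$.

By Lemma 2, $u_D\to u$ and $\tau_D\to\tau$ pointwise, and the conditional densities of $Z_{-k}$ converge in $L^1$. The set $\{u(z)=\tau(z_{-k})\}$ has Lebesgue measure zero, because $u$ is analytic and nonconstant. Differentiating (4) and using dominated convergence, we get $G_D'\to G'$ pointwise. The convergence is locally uniform, since $|G_D''|\le2$.

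By (10) and weak convergence, there are a bounded open interval $J$ and numbers $\delta,\omega>0$ such that, for all large $D$ in the sequence,

$$P(Y_D\in J)\ge2\omega,\qquad |G_D'|\ge\delta\ \text{ on }J.$$

Choose $R$ with $P(\rho(p)>R)\le\omega$. For each level $m_d\in J$, put $\tilde w_d=P(Y_D=m_d,\ \rho(p)\le R)$. These at most $D$ numbers have sum at least $\omega$.

A measure with mass $\tilde w$ and density at most $R$ has second moment at least $\tilde w^3/(12R^2)$ about any point. Hence (9) and convexity give

$$P^*(D)-P^*(\infty)\ge\frac{\delta^2}{48K_kR^2}\sum_d\tilde w_d^3\ge\frac{\delta^2\omega^3}{48K_kR^2}\,D^{-2}.$$

This contradicts the choice of the sequence. $\square$

### B. QDD versus UDD for All Network Sizes

We now take the i.i.d. Gaussian model of [1] in its original scaling. Each $X_k$ has variance $\sigma_s^2$, with mean $-\mu$ under $H_0$ and $\mu$ under $H_1$. The channel noises are independent with variance $\sigma_c^2$. Each sensor has the UDD power $\mathcal E=\mu^2+\sigma_s^2$. Let $P_{eu}$ be the Bayes error of UDD.

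***Theorem 4:*** For all positive priors and all $\mu,\sigma_s,\sigma_c>0$, there is a finite $D_0$, independent of $N$, such that

$$P^*(D)<P_{eu}\qquad\text{for all }D\ge D_0\text{ and all }N\ge1.$$

Moreover, $P^*(D_0)/P_{eu}$ tends to zero exponentially in $N$.

*Proof:* Put $\sigma^2=\sigma_s^2+\sigma_c^2$. By the Gaussian tail estimate, $P_{eu}=e^{-NC_u+o(N)}$, where $C_u=\mu^2/(2\sigma^2)$ is the Chernoff information.

Let $\theta=\mu/\sigma^2$ and $M(Y)=E_0[e^{\theta Y}]$. Suppose all sensors use the same odd function $Y$ of their observation, and the FC decides by the sign of $\sum_kZ_k$. The Chernoff bound and symmetry give

$$P_e\le\big(e^{\theta^2\sigma_c^2/2}M(Y)\big)^N.\tag{11}$$

For $Y=X$, the base of this power is exactly $e^{-C_u}$. We construct a feasible, odd, finite-valued $Y$ with $M(Y)<M(X)$.

Let $X^B=X1\{|X|\le B\}$ and $\delta=E[X^2;|X|>B]>0$. By symmetry, $\delta$ is the same under each hypothesis. Then

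$$M(X^B)\le M(X)+P(|X|>B)\le M(X)+\delta/B^2.$$

The rule $aX^B$ has power $\mathcal E$ for $a=(1-\delta/\mathcal E)^{-1/2}\ge1+\delta/(2\mathcal E)$. As $B\to\infty$ and $b\to1$, dominated convergence gives

$$\frac{d}{db}M(bX^B)\to E_0[\theta Xe^{\theta X}]=\theta(\theta\sigma_s^2-\mu)M(X)=:-\kappa.$$

We have $\kappa>0$ because $\sigma_c>0$. For large $B$, it follows that

$$M(aX^B)\le M(X)+\frac\delta{B^2}-\frac{\kappa\delta}{4\mathcal E}<M(X).$$

Round $aX^B$ toward zero on a sufficiently fine symmetric grid. The resulting rule is odd, feasible and finite-valued, and the strict inequality survives. By (11), its error divided by $P_{eu}$ tends to zero exponentially. In particular, it beats UDD for all $N$ above some $N_0$.

For each $N\le N_0$, UDD sends unbounded amplitudes, so $P^*(\infty)<P_{eu}$ by part 1) of Theorem 3. By part 2), some finite number of levels also beats UDD for this $N$. Let $D_0$ be the largest of the finitely many level counts obtained. $\square$

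### C. Discussion and Future Work

Under (A1)–(A3), the question in [1] about the best number of levels has a definite answer: no finite number is best. The limit of optimized QDD is a bounded analog system, which in the Gaussian model is strictly better than UDD. The regions of $(\sigma_s,\sigma_c)$ in which [1] finds UDD preferable over independent channels are thus a consequence of fixing $D=2$.

Several questions remain. Theorems 2–4 are proved only for the Bayes criterion and independent Gaussian channels. With correlated channel noise, the representation (4) is lost, and Lemma 5 does not apply. We have not determined when the optimal amplitudes increase with the likelihood ratio. The proofs also give no numerical values for $D_0$ or for the constants in Theorem 3.

## V. Conclusion

We have extended the LRQ theorem for QDD with conditionally independent observations from two levels to any number. Over arbitrary channels, LRQs suffice for the Bayes criterion, while the NP criterion needs exactly one more interval in the worst case. Over independent AWGN channels, with atomless likelihood ratios and a nontrivial problem, every Bayes-optimal rule is an LRQ that uses all available levels. The loss from quantization then has exact order $D^{-2}$ if some likelihood ratio has a density. In the i.i.d. Gaussian model, a fixed finite number of levels beats raw transmission for every network size.
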